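# Sharp Score-Reuse Bounds for Temperature-Regulated Diffusion Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-temperature diffusion samplers use a pretrained score in place of the unknown score of a tempered distribution. Ni et al. [2026] bounded the resulting error by $O((1+\tau^2)d\sigma^2)$ for globally smooth energies at low noise. We determine the worst-case error over their class of energies, within a factor of 60, for every dimension $d$, temperature $\tau$ and noise level $\sigma$. As $d\to\infty$ we determine it with its exact constant. The error vanishes linearly as $\tau\to1$, grows like $\sqrt d$ at fixed noise, and is finite exactly below an explicit noise threshold. We then localize the bound with an explicit Gaussian tail, which answers a question of Ni et al. and covers Lennard-Jones and Coulomb interactions. Finally, we prove time-integrated bounds that hold at all noise levels, one of them for densities with no smoothness at all.

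## 1 Introduction

Diffusion models of molecules and proteins are often sampled with reduced noise, so that their outputs concentrate on low-energy structures. Ni et al. [2026] study this practice through the reverse SDE

$$
\mathrm dx_t=\Big[\frac{\dot\mu_t}{\mu_t}x_t-\frac{1+\beta}{2}g_t^2\,\hat s_t(x_t)\Big]\mathrm dt+\tau\sqrt\beta\,g_t\,\mathrm d\mathbf w_t. \tag{1}
$$

Here $\hat s_t\approx\nabla\log p_t$ is the pretrained score, $\beta$ is the **stochasticity**, and $\tau$ is the **temperature**. An exact sampler for $p_0^{1/\tau^2}$ would instead use $\tau^2\nabla\log p_t^{(\tau)}$, the scaled score of a tempered forward process. The difference is the *score-reuse error*

$$
\mathcal E_t=\tau^2\nabla\log p_t^{(\tau)}-\nabla\log p_t .
$$

The main theorem of Ni et al. (their Theorem 2.1) concerns $p_0\propto e^{-U}$ with $\|\nabla^2U\|\le C_2$ and $\|\nabla^3U\|\le C_3$ everywhere. If $t_m$ is the last time at which $C_2\sigma_t^2/\mu_t^2\le1/2$, it states that

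$$
\sup_x\|\mathcal E_t(x)\|\le\frac{2C_3d(1+\tau^2)}{\mu_{t_m}^3}\,\sigma_t^2,\qquad 0<t\le t_m. \tag{2}
$$

This result has no matching lower bound, and it stays positive at $\tau=1$, where the error is zero. Its hypotheses exclude the repulsive singularities of molecular energies, and its authors leave a localized version with tail terms as an open problem. It also gives no information after time $t_m$.

We make three contributions.

(1) **The optimal uniform bound.** Theorems 2.1 and 2.2 give matching upper and lower bounds in all parameters, on the largest possible noise window.

(2) **Localization.** Theorem 2.3 needs smoothness only on a small ball, and adds an explicit tail term to the same bound. Corollary 2.4 deduces the mean-square rate $\sigma^2$ for singular energies.

(3) **All noise levels.** Theorem 2.5 bounds the time-integrated error with no restriction on the noise, with asymptotically optimal constants.

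## 2 Score Reuse from a Two-Temperature Perspective

We use the three processes of Ni et al. [2026].

(P1) The training process $x_t=\mu_tx_0+\sigma_tZ$ has $x_0\sim p_0\propto e^{-U}$ and marginals $p_t$.

(P2) The tempered process $x_t=\mu_tx_0+\tau\sigma_tZ$ has $x_0\sim p_0^{(\tau)}\propto p_0^{1/\tau^2}$ and marginals $p_t^{(\tau)}$.

(P3) The sampler (1) has marginals $\tilde p_t$.

Throughout, $Z\sim\mathcal N(0,I_d)$, both initial densities are normalizable, and $0<\tau\neq1$. The schedule is continuous, with $\mu_0=1$, $\sigma_0=0$, and $\mu_t,\sigma_t>0$ for the times $t>0$ considered. We write

$$
r_t=\sigma_t/\mu_t,\qquad \bar\tau=\max\{1,\tau\}.
$$

Norms of matrices and tensors are operator norms. Where $g_t$ appears, $\mu_t$ and $r_t^2$ are $C^1$ and $g_t^2=\mu_t^2\frac{\mathrm d}{\mathrm dt}r_t^2\ge0$.

### 2.1 Reduction to Two Gibbs Measures

Fix $t$ and $x$, and define

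$$
F(u)=U(x/\mu_t+r_tu)+\tfrac12\|u\|^2,\qquad \pi_a\propto e^{-F/a^2},\qquad b_a=\int u\,\mathrm d\pi_a .
$$

Differentiating the Gaussian kernel gives $a^2\nabla\log p_t^{(a)}(x)=b_a/\sigma_t$. Hence, as in the proof of (2),

$$
\mathcal E_t(x)=(b_\tau-b_1)/\sigma_t. \tag{3}
$$

That proof compares each mean with the minimizer of $F$. We couple $\pi_\tau$ and $\pi_1$ directly.

### 2.2 Theoretical Analysis of the Uniform Error

Set $\eta_t=C_2r_t^2$. For $\eta_t<1$, define

$$
A_t=\frac{|1-\tau|\sqrt d}{\sigma_t}\Big(\frac1{\sqrt{1-\eta_t}}-\frac1{\sqrt{1+\eta_t}}\Big),\qquad
B_t=\frac{|1-\tau^2|\,C_3\,d\,\sigma_t^2}{2\mu_t^3(1-\eta_t)^2}.
$$

**Theorem 2.1 (Sharp Score Reuse).** *Let $U\in C^2(\mathbb R^d)$ satisfy $\|\nabla^2U\|\le C_2$, and let $\nabla^2U$ be $C_3$-Lipschitz, where $C_3=\infty$ is allowed. If $\eta_t<1$, then*

$$
\boxed{\ \sup_x\|\mathcal E_t(x)\|\le\min\{A_t,B_t\}.\ }
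$$

For $0<C_2,C_3<\infty$, let $\mathcal W_t$ be the supremum of $\|\mathcal E_t(x)\|$ over all $x$ and all $U\in C^3$ satisfying the derivative and normalizability assumptions of (2).

**Theorem 2.2 (Optimality).**

1. *For all $d\ge1$ and all parameters with $\eta_t<1$,*
$$\tfrac1{60}\min\{A_t,B_t\}\le\mathcal W_t\le\min\{A_t,B_t\}.$$
2. *If $\eta_t<1$ and the other parameters are fixed, then $\mathcal W_t/A_t\to1$ as $d\to\infty$.*
3. *If $\eta_t\ge1$, then $\mathcal W_t=\infty$.*

On the window $\eta_t\le1/2$ of (2), the bound $B_t$ replaces $1+\tau^2$ by $|1-\tau^2|$, and $A_t\le\sqrt2\,|1-\tau|\,C_2\sqrt d\,\sigma_t/\mu_t^2$. The rate $d\sigma^2$ is therefore the true one only while $r_t\lesssim C_2/(\bar\tau C_3\sqrt d)$. Above that level the rate is $\sqrt d\,\sigma$, and the third derivative no longer matters.

### 2.3 Theoretical Analysis of Singular Energies

**Theorem 2.3 (Localized Score Reuse).** *Let $U:\mathbb R^d\to\mathbb R\cup\{\infty\}$ be measurable and bounded below, and put $y=x/\mu_t$. Suppose the smoothness assumptions of Theorem 2.1 hold on the closed ball $\mathbb B(y,R)$, that $\eta_t\le1/2$, and that*

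$$
R^2\ge8r_t^2\big(U(y)-\inf U+\bar\tau^2d\big).
$$

*Then*

$$
\|\mathcal E_t(x)\|\le\min\{A_t,B_t\}+\frac{16\bar\tau}{\sigma_t}\exp\Big(-\frac{R^2}{8\bar\tau^2r_t^2}\Big).
$$

Outside the ball, the energy may have poles, hard walls and deeper wells. In mean square, the supremum $C_3$ can then be replaced by an average.

**Corollary 2.4 (Singular Energies).** *Let $\tau<1$. Let $U:\mathbb R^d\to[0,\infty]$ be continuous, and $C^3$ where finite, with $\|\nabla^kU\|\le L(1+U)^\alpha$ for $k=1,2,3$ and some $L\ge1$, $\alpha\ge0$. Then*

$$
\limsup_{t\to0}\frac{\|\mathcal E_t\|_{L^2(p_t^{(\tau)})}}{\sigma_t^2}\le\frac{(1-\tau^2)d}{2}\Big(\mathbb E_{p_0^{(\tau)}}\|\nabla^3U\|^2\Big)^{1/2}<\infty .
$$

For example, consider atoms $z_i\in\mathbb R^3$ at distances $\rho_{ij}$, with energy

$$
U=\text{const}+k_0\|z\|^2+\sum_{i<j}\Big(\frac{a_{ij}}{\rho_{ij}^{12}}-\frac{c_{ij}}{\rho_{ij}^{6}}+\frac{q_{ij}}{\rho_{ij}}+k_{ij}(\rho_{ij}-l_{ij})^2\Big).
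$$

Take $k_0,a_{ij}>0$ and $k_{ij}\ge0$, and choose the constant so that $U\ge0$. Then $1+U\gtrsim1+\|z\|^2+\sum\rho_{ij}^{-12}$, while the first three derivatives are $O(1+\|z\|+\sum\rho_{ij}^{-15})$. The corollary applies with $\alpha=5/4$, although the global constants $C_2$ and $C_3$ are infinite.

### 2.4 Theoretical Analysis of High Noise Levels

Theorem 2.2 rules out a uniform bound once $\eta_t\ge1$. The sampler, however, is controlled by the weaker norm

$$
\|v\|_T^2=\int_0^Tg_t^2\;\mathbb E_{p_t^{(\tau)}}\|v_t\|^2\,\mathrm dt .
$$

**Theorem 2.5 (Score Reuse at All Noise Levels).** *Let $\tau<1$, $\kappa=\tau^{-2}-1$ and $T>0$.*

1. *For every density $p_0$ with $\int p_0^{1/\tau^2}<\infty$,*
$$\|\mathcal E\|_T\le(\sqrt\kappa+\kappa)\,\|\tau^2\nabla\log p^{(\tau)}\|_T .$$
2. *If $U\in C^2$ satisfies the one-sided bound $\nabla^2U\preceq C_2I$, then*
$$\|\mathcal E\|_T^2\le(1-\tau^2)\,d\,\log(1+C_2r_T^2).$$
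3. *For fixed $d,\tau,T$, there are two-component Gaussian mixtures for which the ratio of the two sides in part 2 tends to 1 as $C_2\to\infty$. The factor in part 1 cannot be smaller than $\sqrt\kappa$.*

In particular, the worst relative error over all densities is $(1+o(1))\sqrt{1-\tau^2}$ as $\tau\uparrow1$. Appendix A contains all proofs.

## 3 Consequences for the Sampler

**Corollary 3.1 (Sampling Error).** *Let $U\in C^2$ with $\|\nabla^2U\|\le C_2$, and fix $\tau<1$ and $\beta>0$. Let $\hat s_t$ be locally Lipschitz with linear growth, uniformly on $[0,T]$. Then*

$$
D_{\rm KL}(p_0^{(\tau)}\|\tilde p_0)\le D_{\rm KL}(p_T^{(\tau)}\|\tilde p_T)+\frac{(1+\beta)^2}{8\beta\tau^2}\Big(\|\hat s-\nabla\log p\|_T+\sqrt{\Gamma d}\Big)^2,
$$

*where $\Gamma=(1-\tau^2)\log(1+\eta_T)$. If $\eta_T\le1/2$, one may instead take $\Gamma=(1-\tau)^2\eta_T^2$.*

The cost of score reuse per coordinate is thus bounded independently of $d$ over the whole trajectory. Inserting (2) in the same argument gives a cost per coordinate proportional to $d$, and only for $T\le t_m$.

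## 4 Conclusion

Over the smooth energies of Ni et al. [2026], the worst-case score-reuse error has order $\min\{A_t,B_t\}$ for $\eta_t<1$ and is infinite afterwards. The upper bound survives singularities at the price of a Gaussian tail. The time-integrated error remains controlled at every noise level.

## A Theoretical Proofs

In A.1–A.3 we drop the index $t$ and write $m=1-\eta$, $M=1+\eta$ and $K=C_3r^3$. Wherever the assumptions on $U$ hold, $mI\preceq\nabla^2F\preceq MI$ and $\nabla^2F$ is $K$-Lipschitz. Since $\sqrt{m/M}\ge1-\eta$,

$$
m^{-1/2}-M^{-1/2}\le\eta\,m^{-1/2}. \tag{4}
$$

### A.1 Coupling Two Temperatures

**Lemma A.1 (Two-temperature comparison).** *Let $\Omega$ be $\mathbb R^d$ or a closed ball on which $F$ satisfies these bounds with $m>0$. Let $\pi_a^\Omega\propto e^{-F/a^2}\mathbf 1_\Omega$ have mean $b_a^\Omega$, and set $\gamma_a=\int\nabla F\,\mathrm d\pi_a^\Omega$. Then*

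$$
\|b_\tau^\Omega-b_1^\Omega\|\le\min\Big\{|1-\tau|\sqrt d\,\big(m^{-1/2}-M^{-1/2}\big),\ \frac{|1-\tau^2|Kd}{2m^2}\Big\}+\frac{\|\gamma_\tau-\gamma_1\|}{m}.
$$

*Proof.* **(a) The coupling.** For $a\in\{0,\tau,1\}$, use a single Brownian motion to drive

$$
\mathrm dX^a_s=-\nabla F(X^a_s)\,\mathrm ds+\sqrt2\,a\,\mathrm d\mathbf w_s,
$$

with normal reflection if $\Omega$ is a ball. Such equations have unique strong solutions for Lipschitz drift on a convex domain [Tanaka, 1979]. For $a>0$, start $X^a$ from its stationary law $\pi_a^\Omega$. Let $X^0$ be the constant solution $u_*=\arg\min_\Omega F$.

Write $J(u,u')=\langle\nabla F(u)-\nabla F(u'),u-u'\rangle\ge m\|u-u'\|^2$. Apply Itô's formula to $\|X^a-X^{a'}\|^2$. The reflection terms are nonpositive because $\Omega$ is convex, so

$$
\frac1S\int_0^S\mathbb EJ(X_s^a,X_s^{a'})\,\mathrm ds\le d(a-a')^2+\frac{\mathbb E\|X_0^a-X_0^{a'}\|^2}{2S}.
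$$

The time-averaged joint laws have fixed marginals and are therefore tight. Take a weak limit point as $S\to\infty$. Since $J$ is continuous and nonnegative, we obtain random variables $X^0=u_*$, $X^\tau\sim\pi_\tau^\Omega$ and $X^1\sim\pi_1^\Omega$ with

$$
m\,\mathbb E\|X^a-X^{a'}\|^2\le\mathbb EJ(X^a,X^{a'})\le d(a-a')^2. \tag{5}
$$

Put $Y=X^\tau-X^1$ and $G=\nabla F(X^\tau)-\nabla F(X^1)$. Then $\mathbb EY=b_\tau^\Omega-b_1^\Omega$ and $\mathbb EG=\gamma_\tau-\gamma_1$. Also $G=HY$, where $H$ is the average of $\nabla^2F$ over the segment from $X^1$ to $X^\tau$.

**(b) The first bound.** From $(H-mI)(MI-H)\succeq0$ we get $\|G\|^2+mM\|Y\|^2\le(m+M)\langle G,Y\rangle$. Equivalently,

$$
\|G-\sqrt{mM}\,Y\|^2\le(\sqrt M-\sqrt m)^2\langle G,Y\rangle .
$$

Jensen's inequality and (5) give

$$
\|\mathbb EG-\sqrt{mM}\,\mathbb EY\|\le(\sqrt M-\sqrt m)\,|1-\tau|\sqrt d .
$$

Divide by $\sqrt{mM}$ and use $\sqrt{mM}\ge m$ on the term $\mathbb EG$.

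**(c) The second bound.** Let $H_*=\nabla^2F(u_*)$. Then

$$
\|H-H_*\|\le\tfrac K2\big(\|X^\tau-u_*\|+\|X^1-u_*\|\big).
$$

By (5), the right side has $L^2$ norm at most $\frac K2(1+\tau)\sqrt{d/m}$, and $\|Y\|_{L^2}\le|1-\tau|\sqrt{d/m}$. Apply Cauchy–Schwarz and $\|H_*^{-1}\|\le1/m$ to the identity

$$
H_*\mathbb EY=\mathbb EG-\mathbb E[(H-H_*)Y].\qquad\square
$$

*Proof of Theorem 2.1.* For $\Omega=\mathbb R^d$, integration by parts gives $\gamma_a=0$. The minimum in Lemma A.1 equals $\sigma\min\{A,B\}$, so (3) gives the claim. $\square$

### A.2 Lower Bounds

Fix $0<\eta<1$. Let $\mathcal F(K)$ be the set of $F\in C^3(\mathbb R^d)$ with $\|\nabla^2F-I\|\le\eta$ and $\|\nabla^3F\|\le K$. Write $b_0$ for the minimizer of $F$, and set

$$
w(\tau,K)=\sup_{\mathcal F(K)}\|b_\tau-b_1\|,\qquad D(K)=\sup_{\mathcal F(K)}\|b_1-b_0\|.
$$

**Lemma A.2 (Reduction to mean and mode).** $\ \sigma\mathcal W\ge w(\tau,K)\ge|1-\tau|\,D(\bar\tau K)$.

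*Proof.* **(a) Normalizability.** Given $F\in\mathcal F(K)$, let $V=F-\|u\|^2/2$ and $Q=\eta\|u\|^2/2$. Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Put

$$
\chi_n(u)=\chi(n^{-1}\log\|u\|),\qquad V_n=Q+\chi_n(V-Q).
$$

For $k=1,2,3$, the derivative $\nabla^k\chi_n$ vanishes on $\|u\|\le e^n$ and is $O(n^{-1}\|u\|^{-k})$ elsewhere. For $j\le2$ and $\|u\|\ge1$, we have $\nabla^j(V-Q)=O(\|u\|^{2-j})$. Hence, uniformly in $u$,

$$
\nabla^2V_n=\chi_n\nabla^2V+(1-\chi_n)\eta I+O(1/n),\qquad\nabla^3V_n=\chi_n\nabla^3V+O(1/n).
$$

For suitable $c_n\uparrow1$, the energy $U_n(z)=c_nV_n(z/r)$ therefore obeys the bounds $C_2$ and $C_3$. It is a positive quadratic outside a ball, so it is normalizable at every temperature.

At $x=0$, the associated functions $F_n$ converge pointwise to $F$. By strong convexity they satisfy $F_n\ge m\|u\|^2/4-C$ uniformly in $n$. The means converge by dominated convergence, and (3) gives the first inequality.

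**(b) Rescaling.** If $F\in\mathcal F(K)$, then $F^c(u)=F(cu)/c^2$ lies in $\mathcal F(cK)$, and $b_a(F^c)=b_{ca}(F)/c$. For $\tau<1$, taking $c=\tau^k$ gives

$$
\|b_{\tau^{k+1}}(F)-b_{\tau^k}(F)\|\le\tau^k\,w(\tau,K).
$$

By (5), $b_a\to b_0$ as $a\to0$. Summing over $k\ge0$ yields $D(K)\le w(\tau,K)/(1-\tau)$.

For $\tau>1$, taking $c=1/\tau$ gives $w(\tau,K)\ge\tau\,w(1/\tau,\tau K)\ge(\tau-1)D(\tau K)$. $\square$

*Proof of Theorem 2.2.* **(a) Every dimension.** Let

$$
\phi(v)=v_1\big(1-e^{-\|v\|^2/2}\big)=v_1+\partial_1\mathbb E\cos\langle Z,v\rangle .
$$

Hölder's inequality gives $\|\nabla^2\phi\|\le\mathbb E|Z_1|^3\le2$ and $\|\nabla^3\phi\|\le\mathbb EZ_1^4=3$. Moreover $\nabla\phi(0)=0$ and $\partial_1\phi(v)\ge1-e^{-\|v\|^2/2}$.

For $0<\varepsilon\le1/4$, set $P(u)=\|u\|^2/2+\varepsilon d\,\phi(u/\sqrt d)$. Its minimizer is 0. The function $\frac34\|u\|^2-P(u)$ is convex with a critical point at 0, so it is nondecreasing along rays. Comparing likelihood ratios on each ray shows that, for $X\sim e^{-P}$, the norm $\|X\|$ stochastically dominates $\sqrt{2/3}\,\|Z\|$. Since $\mathbb E\,\partial_1P(X)=0$,

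$$
-\mathbb EX_1=\varepsilon\sqrt d\;\mathbb E\,\partial_1\phi(X/\sqrt d)\ge\varepsilon\sqrt d\Big(1-\big(1+\tfrac2{3d}\big)^{-d/2}\Big)\ge\frac{\varepsilon\sqrt d}5 .
$$

Now take $F(u)=P(\sqrt c\,u)$, with

$$
c=\min\{1,2m\},\qquad\varepsilon=\min\Big\{\frac\eta4,\ \frac{K\sqrt d}{3c^{3/2}}\Big\}.
$$

The Hessian of $F$ has spectrum in $[c(1-2\varepsilon),c(1+2\varepsilon)]\subset[m,M]$. Its third derivative has norm at most $3\varepsilon c^{3/2}/\sqrt d\le K$. Thus, for every $K>0$,

$$
D(K)\ge\frac{\varepsilon\sqrt d}{5\sqrt c}\ge\min\Big\{\frac{\eta\sqrt d}{29\sqrt m},\ \frac{Kd}{60m^2}\Big\}.
$$

Part 1 follows from Lemma A.2, (4), and $\bar\tau\ge(1+\tau)/2$.

**(b) The exact constant.** Let $\mathcal K\subset\mathbb R^3$ be the circular cone with axis $e_1$ and acute half-angle $\varphi$, where $\tan^2\varphi=\sqrt{m/M}$. Define

$$
\Psi(v)=\frac m2\|v\|^2+\frac{M-m}2\operatorname{dist}(v,\mathcal K)^2,\qquad\Phi(\xi,\rho)=\Psi(\xi,\rho,0).
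$$

The function $\Psi$ is $m$-strongly convex, has $M$-Lipschitz gradient, and is minimized at 0.

We first minimize $\Phi-\log\rho$ over $\rho>0$. Put $e=(\cos\varphi,\sin\varphi)$ and $e'=(-\sin\varphi,\cos\varphi)$. For $\alpha_1,\alpha_2>0$,

$$
\nabla\Phi(\alpha_1e+\alpha_2e')=m\alpha_1e+M\alpha_2e'.
$$

Take $\rho_*=(mM)^{-1/4}$, $\alpha_1=\sin\varphi/(m\rho_*)$ and $\alpha_2=\cos\varphi/(M\rho_*)$. The gradient is then $(0,1/\rho_*)$, and the point is

$$
\frac1{\rho_*}\Big(\sin\varphi\cos\varphi\,\big(\tfrac1m-\tfrac1M\big),\ \tfrac{\sin^2\varphi}m+\tfrac{\cos^2\varphi}M\Big)=\big(m^{-1/2}-M^{-1/2},\ \rho_*\big). \tag{6}
$$

By strict convexity, (6) is the minimizer.

Next let $\Psi_\varepsilon=\Psi*\mathcal N(0,\varepsilon^2I_3)$ and $\Phi_\varepsilon(\xi,\rho)=\Psi_\varepsilon(\xi,\rho,0)$. The function $\Psi_\varepsilon$ is smooth and axially symmetric. Its Hessian has spectrum in $[m,M]$, and its third derivative is bounded. For $n=d-1\ge2$ and $u=(u_1,u_\perp)$, set

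$$
F(u)=n\,\Phi_\varepsilon\big(u_1/\sqrt n,\ \|u_\perp\|/\sqrt n\big).
$$

A smooth function even in $\rho$ is a smooth function of $\rho^2$ [Whitney, 1943], so $F$ is smooth.

Every affine line lies in a three-dimensional subspace containing $e_1$. On that subspace, $F$ is an isometric copy of $n\Psi_\varepsilon(\cdot/\sqrt n)$. Hence the second derivatives of $F$ along unit directions lie in $[m,M]$, and the third are $O_\varepsilon(n^{-1/2})$. By polarization, $F\in\mathcal F(K)$ for all large $d$.

Under $\pi_1$, the pair $(\xi,\rho)=(u_1,\|u_\perp\|)/\sqrt n$ has density proportional to

$$
e^{-\Phi_\varepsilon}\,e^{-(n-1)(\Phi_\varepsilon-\log\rho)}.
$$

By Laplace's method, $\mathbb E\xi$ converges to the first coordinate $\xi_1^\varepsilon$ of the minimizer of $\Phi_\varepsilon-\log\rho$. Let $\xi_0^\varepsilon$ be the first coordinate of the minimizer of $\Phi_\varepsilon$. Then

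$$
\liminf_{d\to\infty}D(K)/\sqrt d\ge\xi_1^\varepsilon-\xi_0^\varepsilon .
$$

As $\varepsilon\to0$, $\Phi_\varepsilon\to\Phi$ uniformly, so both minimizers converge by strong convexity. By (6), the right side tends to $m^{-1/2}-M^{-1/2}$. Lemma A.2 and Theorem 2.1 now give part 2.

**(c) The threshold.** The quantity $\mathcal W$ is nondecreasing in $C_2$, and both $A$ and $B$ diverge as $C_2\uparrow r^{-2}$. Part 3 therefore follows from part 1. $\square$

### A.3 Localization

*Proof of Theorem 2.3.* Normalize $\inf U=0$, so that $F(u)\ge\|u\|^2/2$ everywhere. Let $h=U(y)$, $\rho=R/r$ and $\Omega=\mathbb B(0,\rho)$. For $a\in\{\tau,1\}$, the hypothesis gives $h+a^2d\le\rho^2/8$. Set

$$
N_a=\int_\Omega e^{-F/a^2}\,\mathrm du,\qquad T_a=\int_{\Omega^c}\|u\|\,e^{-\|u\|^2/(2a^2)}\,\mathrm du .
$$

**(a) Tail estimate.** On $\Omega$ we have $F(u)\le h+\langle\nabla F(0),u\rangle+\frac34\|u\|^2$. Pairing $u$ with $-u$ removes the linear term, since $\cosh\ge1$. Markov's inequality then gives

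$$
N_a\ge e^{-h/a^2}\int_\Omega e^{-3\|u\|^2/(4a^2)}\,\mathrm du\ge\tfrac12e^{-h/a^2}(4\pi a^2/3)^{d/2}.
$$

Splitting the exponent in $T_a$ into two halves gives

$$
T_a\le e^{-\rho^2/(4a^2)}(4\pi a^2)^{d/2}\,a\sqrt{2d}.
$$

Because $\sqrt{2d}\,3^{d/2}\le e^d$,

$$
\frac{T_a}{N_a}\le2a\exp\Big(\frac{a^2d+h-\rho^2/4}{a^2}\Big)\le2\bar\tau\,e^{-\rho^2/(8\bar\tau^2)}. \tag{7}
$$

**(b) Truncation and boundary terms.** We have $b_a-b_a^\Omega=\int_{\Omega^c}(u-b_a^\Omega)\,\mathrm d\pi_a$ and $\|b_a^\Omega\|\le\rho$. Thus $\|b_a-b_a^\Omega\|\le2T_a/N_a$. The divergence theorem gives

$$
N_a\|\gamma_a\|\le a^2|\partial\Omega|\,e^{-\rho^2/(2a^2)}=|\partial\Omega|\int_\rho^\infty v\,e^{-v^2/(2a^2)}\,\mathrm dv\le T_a .
$$

**(c) Conclusion.** Lemma A.1 with $m\ge1/2$ yields

$$
\|b_\tau-b_1\|\le\sigma\min\{A,B\}+4\,(T_\tau/N_\tau+T_1/N_1).
$$

Apply (7) and (3). $\square$

*Proof of Corollary 2.4.* Let $X\sim p_0^{(\tau)}$ and $y=X+\tau rZ$, so that $x=\mu y\sim p_t^{(\tau)}$. Put

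$$
N=1+U(X)+\|Z\|^2,\qquad\ell=L^{-1}(2N)^{-\alpha}\le1 .
$$

Normalizability of $p_0$ gives $\mathbb Ee^{(\tau^{-2}-1)U(X)}<\infty$, so $N$ has all moments.

Along a ray from $X$, the gradient of $U$ has norm at most $1/\ell$ until $U$ first reaches $U(X)+1$. Therefore $U\le U(X)+1$ on $\mathbb B(X,\ell)$, and the first three derivatives of $U$ are bounded there by $1/\ell$.

Let $\mathcal G=\{N\le r^{-1/(4+4\alpha)}\}$ and $R=\sqrt r$. On $\mathcal G$ we have $\ell\gtrsim r^{1/4}$. For all sufficiently small $r$, the following hold on $\mathcal G$:

$$
\mathbb B(y,R)\subset\mathbb B(X,2\sqrt r)\subset\mathbb B(X,\ell),\qquad r^2/\ell=O(r^{7/4}),\qquad8r^2(N+d)\le R^2 .
$$

Theorem 2.3 with $C_2=1/\ell$ now gives, with deterministic $o(1)$ terms,

$$
\frac{\|\mathcal E_t(x)\|}{\sigma^2}\le(1+o(1))\,\frac{(1-\tau^2)d}2\sup_{\mathbb B(X,2\sqrt r)}\|\nabla^3U\|+o(1)\quad\text{on }\mathcal G .
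$$

On $\mathcal G$ the supremum is at most $1/\ell\in L^2$, and it converges to $\|\nabla^3U(X)\|$. Dominated convergence gives the claimed bound for the contribution of $\mathcal G$.

For the complement, Jensen's inequality and $F\ge\|u\|^2/2$ give

$$
\frac{\|b_a\|^2}{4a^2}\le\log\int e^{\|u\|^2/(4a^2)}\,\mathrm d\pi_a\le\log\frac{(4\pi a^2)^{d/2}}{\int e^{-F/a^2}} .
$$

For $r\le1$ we have $F\le2N$ on $\mathbb B(-\tau Z,\ell)$. Hence $\|b_a\|^2\le CN$, with $C$ independent of $r$. The contribution of $\mathcal G^c$ to $\mathbb E\|\mathcal E_t\|^2/\sigma^4$ is thus $O(\sigma^{-6}\,\mathbb E[N\mathbf 1_{\mathcal G^c}])$. This tends to zero because $N$ has all moments. $\square$

### A.4 All Noise Levels

*Proof of Theorem 2.5.* Put $\theta=\tau^2$, $S=r_T^2$ and $q_0=p_0^{(\tau)}$. Define

$$
q_s=q_0*\mathcal N(0,\theta sI),\qquad h_s=q_0^\theta*\mathcal N(0,sI),\qquad V=\theta\nabla\log q_s,\qquad W=\nabla\log h_s .
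$$

Since $h_0\propto p_0$, the substitutions $s=r_t^2$ and $y=x/\mu_t$ give

$$
\|\mathcal E\|_T^2=\int_0^S\mathbb E_{q_s}\|V-W\|^2\,\mathrm ds,\qquad\|\tau^2\nabla\log p^{(\tau)}\|_T^2=\int_0^S\mathbb E_{q_s}\|V\|^2\,\mathrm ds=:\mathcal I^2 .
$$

We use the standard implication

$$
-\nabla^2\log f\preceq CI\quad\Longrightarrow\quad-\nabla^2\log\big(f*\mathcal N(0,vI)\big)\preceq\frac C{1+Cv}I. \tag{8}
$$

For an arbitrary probability measure, the conclusion holds with $I/v$. Both statements follow by completing the square, because mixtures of log-convex functions are log-convex.

**(a) An entropy inequality.** First assume $q_0=\nu*\mathcal N(0,\varepsilon I)$ with $\nu$ compactly supported. Then $\log q_0$ is a negative quadratic plus a function whose derivatives of every positive order are bounded. Consequently $q_s$ has Gaussian tails, and $\log q_s$, $\log h_s$ and their derivatives grow at most polynomially, uniformly on $[0,S]$. This justifies the differentiations and integrations by parts below.

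Consider

$$
\mathcal H(s)=\int q_s\log(q_s^\theta/h_s).
$$

Clearly $\mathcal H(0)=0$. Gaussian convolution contracts $L^{1/\theta}$, so $\int h_s^{1/\theta}\le\int q_0=1$. Jensen's inequality gives

$$
\mathcal H(s)\ge-\theta\log\int h_s^{1/\theta}\ge0 .
$$

From $\partial_sq=\frac\theta2\Delta q$ and $\partial_sh=\frac12\Delta h$, we compute

$$
\begin{aligned}
2\mathcal H'(s)&=\mathbb E_{q_s}\big[-\|V\|^2+\langle V,W\rangle+\langle V/\theta-W,W\rangle\big]\\
&=\mathbb E_{q_s}\big[-\|V-W\|^2+\kappa\langle V,W\rangle\big].
\end{aligned}
$$

Integrating in $s$ yields

$$
\|\mathcal E\|_T^2\le\kappa\int_0^S\mathbb E_{q_s}\langle V,W\rangle\,\mathrm ds=(1-\theta)\int_0^S\mathbb E_{q_s}[-\Delta\log h_s]\,\mathrm ds. \tag{9}
$$

Writing $W=V-(V-W)$ gives $\|\mathcal E\|_T^2\le\kappa\mathcal I^2+\kappa\mathcal I\|\mathcal E\|_T$. Solving this quadratic inequality proves part 1 in the present case.

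**(b) General densities.** Let $\nu_k$ be $q_0$ conditioned on $\mathbb B(0,k)$, so that $\nu_k\le2q_0$ for large $k$. Apply (a) to $\nu_k*\mathcal N(0,\varepsilon I)$. Let $k\to\infty$, and then $\varepsilon\to0$.

In each limit the initial densities converge in $L^1$. Their $\theta$-th powers converge in $L^{1/\theta}$, since $|f^\theta-\tilde f^\theta|^{1/\theta}\le|f-\tilde f|$. For $s>0$, the functions $q_s$, $h_s$ and their spatial derivatives therefore converge pointwise. By Fatou's lemma, $\|\mathcal E\|_T$ is lower semicontinuous along both limits.

For part 1, let $\psi$ be the Gaussian density of variance $\varepsilon+\theta s$. Cauchy–Schwarz gives

$$
\frac{\|\nabla(\nu_k*\psi)\|^2}{\nu_k*\psi}\le2\,q_0*\frac{\|\nabla\psi\|^2}\psi,
$$

and the right side is integrable on $[0,S]\times\mathbb R^d$. Thus $\mathcal I$ converges as $k\to\infty$. Its limit is at most its value for $q_0$, because convolution decreases Fisher information. This proves part 1.

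For part 2, the approximants satisfy $-\Delta\log h_s\le d\theta/\varepsilon$ by (8), and their marginals are at most $2q_0*\psi$. The reverse Fatou lemma therefore carries the last bound in (9) through the limit $k\to\infty$.

In that limit, $h_0=(q_0*\mathcal N(0,\varepsilon I))^\theta$ satisfies $-\nabla^2\log h_0\preceq C_2I$ by (8). A second use of (8) gives $-\Delta\log h_s\le dC_2/(1+C_2s)$. Integrate over $[0,S]$ and let $\varepsilon\to0$.

**(c) Sharpness.** Fix $0<v<S$ and $0<\varepsilon<1-\theta$. Put $\Lambda=\frac d2\log C_2$ and $R^2=4v(1-\theta-\varepsilon)\Lambda$. Take $p_0\propto f_1+f_2$, where

$$
f_1(z)=e^{-C_2\|z\|^2/2},\qquad f_2(z)=e^{-(\theta+\varepsilon)\Lambda}\,e^{-\|z-Re_1\|^2/(2v)} .
$$

For $C_2\ge1/v$, the function $p_0/f_1$ is log-convex, so $\nabla^2U\preceq C_2I$.

Let $C_2\to\infty$. Then $\int f_2^{1/\theta}\big/\int f_1^{1/\theta}=O(e^{-\varepsilon\Lambda/\theta})$. By Minkowski's inequality, $q_0$ is within $o(1)$ of $\mathcal N(0,\theta I/C_2)$ in total variation. For fixed $s>0$ and $y$, the value $q_s(y)$ therefore converges to the $\mathcal N(0,\theta sI)$ density, and $V(y)$ stays bounded.

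On the other hand,

$$
\log\frac{f_2*\mathcal N(0,sI)(y)}{f_1*\mathcal N(0,sI)(y)}=(1-\theta-\varepsilon)\Lambda\Big(1-\frac{2v}{s+v}\Big)+O(\sqrt\Lambda).
$$

For $s>v$ this tends to infinity, so $W(y)/R\to e_1/(s+v)$. Fatou's lemma gives

$$
\liminf_{C_2\to\infty}\frac{\|\mathcal E\|_T^2}{\Lambda}\ge4v(1-\theta-\varepsilon)\Big(\frac1{2v}-\frac1{S+v}\Big).
$$

The right side tends to $2(1-\theta)$ as $v,\varepsilon\to0$, and $2\Lambda\sim d\log(1+C_2S)$. A diagonal choice of $v$ and $\varepsilon$ proves the first claim of part 3.

For these mixtures, (8) also gives

$$
\mathcal I^2=\theta^2\int_0^S\mathbb E_{q_s}[-\Delta\log q_s]\,\mathrm ds\le\theta d\log(1+C_2S).
$$

Hence $\liminf\|\mathcal E\|_T^2/\mathcal I^2\ge\kappa$, which is the second claim. $\square$

*Proof of Corollary 3.1.* Replace $\hat s_t$ by $\tau^2\nabla\log p_t^{(\tau)}$ in (1) and start from $p_T^{(\tau)}$. The resulting process has marginals $p_t^{(\tau)}$ [Ni et al., 2026, Appendix B.2].

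For two diffusions with common noise coefficient $\varsigma_t$ and drift difference $\zeta_t$, the Girsanov inequality bounds the path divergence by the initial divergence plus $\frac12\mathbb E\int\|\zeta_t\|^2/\varsigma_t^2\,\mathrm dt$. The expectation is under the first process, and localization removes the need for Novikov's condition [Chen et al., 2023]. Here the added term equals

$$
\frac{(1+\beta)^2}{8\beta\tau^2}\,\|\hat s-\nabla\log p-\mathcal E\|_T^2 .
$$

Data processing, the triangle inequality and Theorem 2.5 give the first value of $\Gamma$. If $\eta_T\le1/2$, then Theorem 2.1 and (4) give

$$
\|\mathcal E\|_T^2\le(1-\tau)^2d\int_0^{\eta_T}\frac{\eta}{1-\eta}\,\mathrm d\eta\le(1-\tau)^2d\,\eta_T^2.\qquad\square
$$

## B Related Work

**Tempered Diffusion Scores.** The closest result is (2), and the setting and reduction (3) come from the same paper. Xu et al. [2026] and Li et al. [2026] derive score rescalings and time shifts for Gaussian or well-separated components. Skreta et al. [2025] correct the dynamics with weighted particles. Goyal and Yadav [2026] study tempering with the forward noise left unscaled. They obtain low-noise expansions of the infinitesimal temperature response, uniform on compact sets, under local $C^6$ regularity. Theorem 2.3 is non-asymptotic and treats finite temperature changes.

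**Posterior Means and Proximal Points.** The distance from $b_a$ to the mode $b_0$ was bounded for convex energies by Darbon and Langlois [2020]. For weakly convex energies, Morales et al. [2026] prove $\|b_a-b_0\|\le a\sqrt{d/m}$ without smoothness, and $\|b_a-b_0\|\le a^2Kd/m^2$ for a Lipschitz Hessian. Contador et al. [2026] develop sharp bounds for these estimators through radial dominance.

Passing through the mode yields the second row of Table 1. It already grows like $\sqrt d$, but it diverges as $\sigma\to0$ and stays positive at $\tau=1$. By (4), the ratio of $A_t$ to that bound is at most $\eta_t|1-\tau|/(1+\tau)$.

Table 1: Uniform bounds on the score-reuse error.

| Source | Bound | Window | Optimal for the class of (2) |
|---|---|---|---|
| Ni et al. [2026] | $2(1+\tau^2)C_3d\sigma_t^2/\mu_{t_m}^3$ | $\eta_t\le1/2$ | No |
| Morales et al. [2026], with the triangle inequality | $(1+\tau)\sqrt d\big/\big(\sigma_t\sqrt{1-\eta_t}\big)$ | $\eta_t<1$ | No |
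| Theorems 2.1 and 2.2 | $\min\{A_t,B_t\}$ | $\eta_t<1$, maximal | Within a factor 60; exact as $d\to\infty$ |

**Origins of the Proof Techniques.** Synchronous coupling is standard in the analysis of Langevin dynamics [Durmus and Moulines, 2019]. The inequality in A.1(b) is co-coercivity [Nesterov, 2004], and A.1(c) is a coupled version of the Stein argument of Ni et al. and Morales et al. The radial comparison in A.2 is of the kind used by Contador et al. Our cone construction softens the hard cone in Example 3.2 of Morales et al.

The functions $-a^2\log p_t^{(a)}$ solve Hamilton–Jacobi equations with different viscosities. Comparing such solutions along a Fokker–Planck flow, using entropy and semiconcavity, follows Evans [2010] and Chaintron and Daudin [2025]. In A.4, integrating against the tempered marginal gives the endpoint term a sign, which produces the gradient estimate (9).

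## C Limitations

First, the exact worst-case constant is determined only as $d\to\infty$. Second, the lower bounds concern direct score reuse and do not rule out corrected estimators. Third, Theorem 2.5 requires a fixed $\tau<1$, and its second bound is shown to be sharp for the one-sided class $\nabla^2U\preceq C_2I$, not for the smaller class of (2). Finally, Corollary 3.1 gives an error of order $d$ that need not be small, and it covers neither discretization nor temperature annealing. Theorems 2.1 and 2.3 do apply at each time of an annealing schedule.
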